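# How Unequal Can the Workers Be? Exact Speed Thresholds for Asynchronous Dual Free SDCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed asynchronous dual free stochastic dual coordinate ascent (Dis-dfSDCA) was designed to handle non-convex losses and slow workers together. We show that these two features conflict, and we determine exactly where. Let the losses be $L$-smooth, let each worker's average loss be $\ell$-weakly convex, and let $\lambda$ be the regularization parameter. Suppose the workers run at steady but unknown speeds, the fastest being $\rho$ times as fast as the slowest. If the sum of the losses is convex and
$$\frac{\rho-1}{\rho+1}<\frac{\lambda}{\ell}+\frac{\lambda}{L},$$
then the method converges linearly for small step sizes. If the inequality is reversed, there is a one-dimensional quadratic problem on which it diverges for every step size, even without delays. For non-convex sums, the exact condition for reaching stationarity is $\rho(1-\lambda/\ell)<1+\lambda/L$. The convergence results hold for general smooth losses, in every dimension and for any number of workers. For nearly equal speeds, we also obtain the tight dependence of the complexity on the delay and the condition number.

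## 1 Introduction

We study the regularized finite-sum problem
$$\min_{w\in\mathbb R^d}P(w):=f(w)+\frac\lambda2\|w\|^2,\qquad f(w)=\frac1n\sum_{i=1}^n\phi_i(w),\tag{1}$$
where the losses $\phi_i$ are $L$-smooth and are divided among $K$ workers. We write $\kappa=L/\lambda$. The losses may be non-convex even when $f$ is convex, as in the shift-and-invert approach to principal component analysis (PCA) [7].

Shalev-Shwartz [15, 16] introduced dual free stochastic dual coordinate ascent (dfSDCA). He proved that, with uniform sampling, it needs $O((n+\kappa^2)\log(1/\varepsilon))$ iterations when only $f$ is convex. Huo and Huang [10] placed it on an asynchronous parameter server, so that no worker waits for a straggler. They call the result Dis-dfSDCA. Their analysis treats each message as an unbiased estimate of a delayed full gradient. However, a slow worker also sends fewer messages, and no other worker holds its data. Stragglers therefore bias the messages. This raises the question we answer: *how unequal may the speeds be before the method fails?*

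The closest results correct the bias using known speeds. Csiba and Richtárik [5] analyze dfSDCA with arbitrary sampling, and divide the step of each sample by its sampling probability. Glasgow and Wootters [8] point out that unbiasedness fails for partitioned data. They give an asynchronous SAGA method for convex losses in which the server knows the update rates. Mahran, Maranjyan and Richtárik [13] rescale the steps of asynchronous SGD worker by worker.

An uncorrected imbalance is studied by Nedić, Olshevsky, Shi and Uribe [14]. For gradient tracking with convex losses, they show that a step-size ratio of $1+O(1/\kappa)$ is sufficient, and they make no claim of tightness. We know of no earlier threshold, sufficient or necessary, for dfSDCA with non-convex losses and uncorrected speeds.

In this paper we find two exact thresholds. Let $\rho$ be the ratio of the largest speed to the smallest, and let $-\ell$ be a lower bound on the curvature of each worker's average loss.

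| Problem class | Guarantee | Exact threshold | Case $\ell=L>2\lambda$ |
|---|---|---|---|
| $f$ convex | linear convergence | $\dfrac{\rho-1}{\rho+1}<\dfrac\lambda\ell+\dfrac\lambda L$ | $\rho<\dfrac{\kappa+2}{\kappa-2}$ |
| $P$ bounded below | stationarity | $\rho\left(1-\dfrac\lambda\ell\right)<1+\dfrac\lambda L$ | $\rho<\dfrac{\kappa+1}{\kappa-1}$ |

Theorems 1 and 3 prove convergence below these thresholds. Theorem 4 proves divergence above them, for every step size. For example, when $\kappa=1000$, two workers whose speeds differ by half a percent can make the method diverge. When $\ell\le\lambda$, every speed ratio is tolerated.

Our second result concerns the rate. Suppose messages contain $H$ samples, the server broadcasts every $T$ iterations, and the speeds stay a fixed margin below the threshold for $\ell=L$. Then $O((n/H+T\kappa^2)\log(1/\varepsilon))$ server iterations suffice, with delays as large as $T-1$ (Theorem 2). Both terms are necessary (Theorem 5). The bound stated in [10] for delays up to $\tau$ contains the term $\tau^2\kappa^3$.

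Our tools come from control theory and stochastic approximation. We use a positivity property of convex gradients due to Zames and Falb [17], comparison with a mean flow [4], and Datko's passage from square integrability to exponential decay [6]. The new ingredients are an exact second-order equation for the server iterate and a sharp bound on its friction term. It is not automatic that quadratics give the worst case. That is the assertion of Kalman's conjecture [11], and its analogue fails for the heavy-ball method [9, 12].

## 2 Preliminary

For an array $u=(u_1,\dots,u_n)$ of vectors in $\mathbb R^d$, we write
$$\bar u=\operatorname{av}(u_i)=\frac1n\sum_iu_i,\qquad |u|^2=\operatorname{av}\|u_i\|^2,\qquad \|u\|_*^2=|u|^2+\kappa^2\|\bar u\|^2 .$$
We assume $\kappa\ge1$ throughout.

### 2.1 Dual Free SDCA

The method keeps an array $\alpha$ and the primal point $w=\bar\alpha/\lambda$. The *dual residue* of sample $i$ is
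$$g_i(\alpha)=\nabla\phi_i(w)+\alpha_i .$$
Since $\bar g=\nabla P(w)$, we have $\|\nabla P(w)\|\le|g|$. The definitions and the smoothness of the losses give
$$|u|\le\|u\|_*\le\sqrt2\,\kappa|u|,\qquad |g(\alpha)-g(\alpha')|\le\sqrt2\,\|\alpha-\alpha'\|_* .\tag{2}$$
If $P$ is strongly convex, we let $w^*$ be its minimizer and set $\alpha_i^*=-\nabla\phi_i(w^*)$. Then $\|\alpha-\alpha^*\|_*^2=|\alpha-\alpha^*|^2+L^2\|w-w^*\|^2$, which is the potential of [15] up to scaling.

### 2.2 The Distributed Asynchronous Method

Algorithm 1 is the method of [10]. We record each worker's update of $\alpha$ at the moment its message reaches the server.

> **Algorithm 1: Dis-dfSDCA**
>
> Choose $\eta>0$ and $\alpha$, and set $w^{0,0}=\bar\alpha/\lambda$. For $s=0,1,\dots$:
>
> 1. For $t=0,\dots,T-1$:
>    - some worker delivers a set $I_t$ of $H$ of its own samples, evaluated at $w^{s,d(t)}$;
>    - for $i\in I_t$, set $v_i=\nabla\phi_i(w^{s,d(t)})+\alpha_i$ and $\alpha_i\leftarrow\alpha_i-\eta\lambda n\,v_i$;
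>    - set $w^{s,t+1}=w^{s,t}-\eta\sum_{i\in I_t}v_i$.
> 2. Broadcast $w^{s+1,0}=w^{s,T}$.

The relation $w=\bar\alpha/\lambda$ holds at every step. We write $\alpha^s,w^s,g^s$ for the values at the start of outer iteration $s$, and $\mathbb E_s$ for expectation conditional on the history up to that point.

## 3 Dis-dfSDCA with Unequal Speeds

### 3.1 Speeds of the Workers

Let $N_i$ be the number of updates of sample $i$ in one outer iteration. Its *speed* is
$$r_i=\frac{n}{TH}\,\mathbb E_sN_i ,$$
so that $\operatorname{av}(r_i)=1$. If the data are divided evenly and sampled uniformly, $r_i$ is proportional to the message rate of the worker that owns $i$. We put
$$a=\min_ir_i,\qquad b=\max_ir_i,\qquad\rho=b/a .$$
Then $1/\rho\le a\le1\le b\le\rho$. The algorithm does not use the speeds.

### 3.2 Motion of the Global Variable

For small $\eta$, Algorithm 1 follows the flow
$$\dot\alpha=F(\alpha),\qquad F_i(\alpha)=-r_i\,g_i(\alpha).\tag{3}$$
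To see where a threshold comes from, suppose for the moment that the losses are twice differentiable. Put $q_i=(r_i-a)(b-r_i)\ge0$, so that
$$r_i^2=(a+b)r_i-ab-q_i.\tag{4}$$
Differentiating $\lambda\dot w=-\operatorname{av}(r_ig_i)$ and using (4) gives
$$\lambda\ddot w+\Big(\lambda(a+b)I+\operatorname{av}\big(r_i\nabla^2\phi_i(w)\big)\Big)\dot w+ab\,\nabla P(w)+\operatorname{av}(q_ig_i)=0 .$$

If only two speeds occur, the last term vanishes. The server iterate is then a heavy ball in the potential $P$, with Hessian-driven friction as in [1]. The Hessians are weighted by speed, so negative curvature on fast workers can make the friction negative. Decreasing $\eta$ only slows the clock and does not change this sign. For linear systems, sensitivity of this kind to relative speeds is known as a failure of D-stability [2].

With more than two speeds, the last term depends on the whole past of $w$. Our main task is to show that it does no more harm than the worst arrangement of two speeds.

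## 4 Convergence Analysis

**Assumption 1 (Curvature).** Each $\nabla\phi_i$ is $L$-Lipschitz. For some $0<\ell\le L$, the average $f_k$ of the losses on each worker $k$ is such that $f_k+\frac\ell2\|\cdot\|^2$ is convex.

The choice $\ell=L$ is always valid.

**Assumption 2 (Delay).** Each message is computed from an iterate no older than the last broadcast, that is, $0\le d(t)\le t$.

**Assumption 3 (Steady Speeds).** The speeds $r_i$ are positive constants, and they are equal for samples on the same worker. Moreover, $\mathbb E_s[N_i(N_i-1)]\le(\mathbb E_sN_i)^2$.

Subject to these conditions, the order of the messages and their delays are arbitrary, and may depend on the data and the iterates. Suppose that workers draw their batches independently and uniformly. Then $N_i$ is binomial, and Assumption 3 holds, in both of the following models.

- *Independent arrivals:* each message comes from worker $k$ with a fixed positive probability, independently of the past.
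- *Fixed counts:* worker $k$ sends a fixed positive number of messages in each outer iteration, in any order.

We measure the distance to the two thresholds by the margins
$$\sigma_1=1-\frac{b-a}{(a+b)(\lambda/\ell+\lambda/L)},\qquad \sigma_2=1-\frac{b-a}{\lambda b/\ell+\lambda a/L}.$$
They depend on the speeds only through $\rho$. The two conditions in the table are $\sigma_1>0$ and $\sigma_2>0$. The step size enters through
$$\beta=\eta\lambda n,\qquad\gamma=\eta\lambda TH,\qquad \xi=\beta+\gamma\kappa^2=\eta\lambda\,(n+TH\kappa^2).$$

**Conventions.** Dividing $\phi_i,\alpha_i,L,\ell$ by $\lambda$ and multiplying $\eta$ by $\lambda$ reduces the problem to $\lambda=1$. It leaves $w,\beta,\gamma,\xi,\sigma_1,\sigma_2$ unchanged. *All lemmas and proofs therefore take $\lambda=1$ and $L=\kappa$.* We write $x\lesssim y$ when $x\le C\rho^{C}y$ for an absolute constant $C$, and $\operatorname{poly}(\rho)$ for a factor of this form.

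A *path* is a Lipschitz array-valued function $\alpha(t)$ on an interval $[0,t_1]$. Its *defect* is $e=\dot\alpha-F(\alpha)$. Along a path, we write $w=\bar\alpha$, $v=\dot w$ and $g=g(\alpha)$. For functions of time, we set $(u,u')=\int_0^{t_1}\langle u,u'\rangle\,dt$ and $[u]^2=(u,u)$. For array-valued functions, $[u]^2=\int_0^{t_1}|u|^2dt$.

The first two lemmas reduce the algorithm to an estimate on paths. All lemmas are proved in the appendix, under Assumptions 1–3.

**Lemma 1.** *If $\xi\le1/2$, then $\Delta=\alpha^{s+1}-\alpha^s$ satisfies*
$$\|\mathbb E_s\Delta-\gamma F(\alpha^s)\|_*\lesssim\gamma\xi\,|g^s|,\qquad \mathbb E_s\|\Delta\|_*^2\lesssim\gamma\xi\,|g^s|^2 .$$

**Lemma 2.** *Suppose that a function $\Phi\ge0$ and a number $\Lambda\ge1$ satisfy $[g]^2\le\Phi(\alpha(0))+\Lambda[e]^2$ on every path. There is $C=\operatorname{poly}(\rho)$ such that, if $\xi\le1/(C\Lambda)$, then for every $s$,*
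$$\gamma\sum_{j\ge s}\mathbb E_s|g^j|^2\le4\Phi(\alpha^s).$$

The next lemma supplies the exact constants. For $r>0$, define the exponential average
$$(G_ru)(t)=r\int_0^te^{-r(t-t')}u(t')\,dt' .$$

**Lemma 3.** *We have $[G_ru]\le[u]$ for every $u$. Along any path, let $y=\frac{d}{dt}\nabla f_k(w)$ for some worker $k$, and put*
$$p=\frac{\ell}{L+\ell},\qquad m=\frac{L\ell}{L+\ell}.$$

*(i) Every operator $X$ in the convex hull of $\{0,I,G_r\}$ satisfies $(Xy-py,\,v)\ge-m[v]^2$.*

*(ii) We have $-\ell[v]^2\le(G_ry,v)\le L[v]^2$.*

### 4.1 Convex Sums

In this subsection $f$ is convex, so $P$ is $\lambda$-strongly convex. The individual losses may be non-convex.

**Lemma 4.** *Suppose $f$ is convex and $\sigma_1>0$. For a path, put*
$$\Gamma=\|\nabla P(w(0))\|+(b-a+1/L)\,|g(0)|+L[e].$$
*Then*
$$[g]\lesssim\frac{L\,\Gamma}{\sigma_1},\qquad[\nabla P(w)]\lesssim\frac{(1+(b-a)L)\,\Gamma}{\sigma_1}.$$

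**Theorem 1.** *Let Assumptions 1–3 hold, let $f$ be convex, and suppose*
$$\frac{\rho-1}{\rho+1}<\frac\lambda\ell+\frac\lambda L .$$
*There is $C=\operatorname{poly}(\rho)$ such that, if $\xi\le\sigma_1^2/(C\kappa^4)$, then with $A=C\kappa^2/\sigma_1^2$,*
$$2\lambda\,\mathbb E[P(w^s)-P(w^*)]\le\mathbb E|g^s|^2\le\frac A\gamma\Big(1-\frac\gamma A\Big)^s|g^0|^2 .$$

**Proof.** The first inequality follows from strong convexity and $\|\nabla P\|\le|g|$. For the second, note that $\Gamma\lesssim|g(0)|+L[e]$. By Lemma 4, the hypothesis of Lemma 2 holds with
$$\Phi(\alpha)=\operatorname{poly}(\rho)\,L^2\sigma_1^{-2}|g(\alpha)|^2,\qquad\Lambda=\operatorname{poly}(\rho)\,L^4\sigma_1^{-2}.$$
Hence the tail sums $U_s=\gamma\sum_{j\ge s}\mathbb E|g^j|^2$ satisfy $U_s\le A\,\mathbb E|g^s|^2$. It follows that
$$U_{s+1}=U_s-\gamma\,\mathbb E|g^s|^2\le(1-\gamma/A)U_s .$$
We conclude using $\gamma\,\mathbb E|g^s|^2\le U_s$ and $U_0\le A|g^0|^2$. $\square$

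The threshold in Theorem 1 does not depend on $d,n,K,H$ or $T$. If $\lambda/\ell+\lambda/L\ge1$, it allows every speed ratio. This is the case whenever each local objective $f_k+\frac\lambda2\|\cdot\|^2$ is convex.

We have not optimized the powers of $\kappa$ in Theorem 1. For $\ell=L$, which is the setting of [10, 15], a finer argument gives the tight powers.

**Lemma 5.** *Suppose $f$ is convex, $\kappa\ge4$, and for some $\sigma\in(0,1]$,*
$$\frac{\rho-1}{\rho+1}\le(1-\sigma)\frac2\kappa.\tag{5}$$
*Then for all $\alpha,\alpha'$,*
$$\langle F(\alpha)-F(\alpha'),\alpha-\alpha'\rangle_*\le16\|\alpha-\alpha'\|_*^2.\tag{6}$$
*Moreover, there is $t_*\ge1$, depending only on $\sigma$, such that every solution of (3) satisfies $\|\alpha(t)-\alpha^*\|_*\le\frac14\|\alpha(0)-\alpha^*\|_*$ for all $t\ge t_*$.*

**Theorem 2.** *Let Assumptions 1–3 and (5) hold, with $f$ convex and $\kappa\ge4$. There is $c>0$, depending only on $\sigma$, such that $\xi\le c$ implies*
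$$\mathbb E\|\alpha^s-\alpha^*\|_*^2\le c^{-1}e^{-c\gamma s}\,\|\alpha^0-\alpha^*\|_*^2 .$$
*In particular, take $\eta=c/(\lambda n+THL^2/\lambda)$. Then the potential is reduced by a factor $\varepsilon\le1/2$ within*
$$O_\sigma\!\left(\Big(\frac nH+T\kappa^2\Big)\log\frac1\varepsilon\right)$$
*server iterations.*

**Proof.** By (5) we have $\rho\le3$, so the constants hidden in $\lesssim$ are absolute. Let $\tilde\alpha^s$ be the value at time $\gamma s$ of the solution of (3) that starts at $\alpha^0$. Put $R=\|\alpha^0-\alpha^*\|_*$ and $R_s=\|\tilde\alpha^s-\alpha^*\|_*$. By (6), $R_s\le e^{16\gamma s}R$.

By (2), $F$ is $6L$-Lipschitz in $\|\cdot\|_*$. Also $F(\alpha^*)=0$ and $\gamma L^2\le\xi\le1/2$. Hence $\tilde\Delta=\tilde\alpha^{s+1}-\tilde\alpha^s$ satisfies
$$\|\tilde\Delta-\gamma F(\tilde\alpha^s)\|_*\lesssim\gamma\xi R_s,\qquad\|\tilde\Delta\|_*^2\lesssim\gamma\xi R_s^2 .$$
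Let $D_s=\|\alpha^s-\tilde\alpha^s\|_*$, so that $|g^s|\le\sqrt2(D_s+R_s)$. Expanding the square and applying Lemma 1 and (6), we get
$$\begin{aligned}\mathbb E_sD_{s+1}^2&=D_s^2+2\langle\alpha^s-\tilde\alpha^s,\ \mathbb E_s\Delta-\tilde\Delta\rangle_*+\mathbb E_s\|\Delta-\tilde\Delta\|_*^2\\&\le(1+32\gamma)D_s^2+C\gamma\xi\,(D_s^2+R_s^2)\end{aligned}$$
for an absolute constant $C$.

Let $s_*=\lceil t_*/\gamma\rceil$. Since $D_0=0$ and $\gamma s_*\le t_*+1$, iteration gives $\mathbb ED_s^2\le C_\sigma\xi R^2$ for all $s\le s_*$, where $C_\sigma$ depends only on $\sigma$. If $C_\sigma\xi\le1/16$, then Lemma 5 yields
$$\mathbb E\|\alpha^{s_*}-\alpha^*\|_*^2\le(R/4+R/4)^2=R^2/4 .$$
At the intermediate indices, the expected potential is $O_\sigma(R^2)$. Applying the same argument conditionally at $s_*,2s_*,\dots$ proves the decay. Finally, $\xi=c$ gives $T/\gamma=(n/H+T\kappa^2)/c$. $\square$

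For $T=H=1$, Theorem 2 gives the rate of [15]. It shows that this rate survives any uncorrected sampling bias that stays a fixed margin below the threshold.

### 4.2 Non-convex Sums

We now drop the convexity of $f$.

**Lemma 6.** *Suppose $P\ge P_{\inf}>-\infty$ and $\sigma_2>0$. Then every path satisfies*
$$[g]^2\lesssim\frac{L^2}{\sigma_2^2}\Big(P(w(0))-P_{\inf}+|g(0)|^2+[e]^2\Big).$$

**Theorem 3.** *Let Assumptions 1–3 hold, let $P\ge P_{\inf}>-\infty$, and suppose*
$$\rho\Big(1-\frac\lambda\ell\Big)<1+\frac\lambda L .$$
*There is $C=\operatorname{poly}(\rho)$ such that, if $\xi\le\sigma_2^2/(C\kappa^2)$, then*
$$\sum_{s\ge0}\mathbb E\|\nabla P(w^s)\|^2\le\sum_{s\ge0}\mathbb E|g^s|^2\le\frac{C\kappa^2}{\gamma\sigma_2^2}\Big(\lambda\big(P(w^0)-P_{\inf}\big)+|g^0|^2\Big).$$

**Proof.** Lemma 6 verifies the hypothesis of Lemma 2 with $\Lambda=\operatorname{poly}(\rho)L^2\sigma_2^{-2}$ and $\Phi=\Lambda(P-P_{\inf}+|g|^2)$. Apply Lemma 2 at $s=0$ and restore $\lambda$. $\square$

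In particular, $\nabla P(w^s)\to0$ almost surely, and $\min_{s<S}\mathbb E\|\nabla P(w^s)\|^2=O(1/S)$. For $\ell=L$, the condition reads $(\rho-1)/(\rho+1)<1/\kappa$. In that case, convexity of the sum exactly doubles the tolerated imbalance.

## 5 Worst-Case Instances

We now show that both thresholds are exact and that both terms in Theorem 2 are needed. All instances have $d=1$, quadratic losses and evenly divided data.

### 5.1 Divergence Above the Thresholds

**Theorem 4.** *Fix $\lambda,\ell,L,\rho,H,T$. If $\sigma_1<0$, there is an instance with $f$ convex, together with speeds of ratio $\rho$, that satisfies Assumption 1 and has the following properties from the start $\alpha^0=0$.*

*(i) With independent arrivals and no delays, the sequence $\mathbb Ew^{s,t}$ is unbounded for every $\eta>0$.*

*(ii) For all sufficiently small $\eta$, and every schedule with these speeds that satisfies Assumptions 2 and 3, $\mathbb E|g^s|^2$ grows at least geometrically.*

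*If $\sigma_2<0$, the same conclusions hold for an instance in which $P$ is strongly convex but $f$ need not be convex.*

**Proof.** Let $\theta\in(0,1)$ be rational and let $0<L'\le L$. Give a fraction $\theta$ of the workers the speed $b$ and the losses $-\frac\ell2w^2-w$. Give the others the speed $a$ and the losses $\frac{L'}2w^2-w$. Here $a=1/(1-\theta+\theta\rho)$ and $b=\rho a$. Define
$$c_1=-\theta\ell,\qquad c_2=(1-\theta)L',\qquad\mu=1+c_1+c_2,\qquad\chi=a+b+bc_1+ac_2 .$$
Thus $\mu=P''$, and $\chi$ is the friction from Section 3.2. We first arrange that $\mu>0$ and $\chi<0$.

- If $\sigma_1<0$, take $\theta\le L/(L+\ell)$ and $L'=\theta\ell/(1-\theta)$. Then $f$ is linear and $\mu=1$. At $\theta=L/(L+\ell)$ we have $\chi=(a+b)\sigma_1<0$, so a nearby rational $\theta$ works.
- If $\sigma_2<0$, then $\ell>1$. Take $L'=L$ and $\theta<\theta_0:=(L+1)/(L+\ell)<1$. Then $\mu>0$. At $\theta_0$ we have $\chi=\sigma_2(a\ell+bL)/(L+\ell)<0$, so again a nearby rational $\theta$ works.

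Let $x=\alpha-\alpha^*$. Let $Z_1$ and $Z_2$ be the sums of $x_i/n$ over the fast and slow samples, respectively. Then $w-w^*=Z_1+Z_2$. Along (3), we have $\dot Z=JZ$ with
$$J=-\begin{pmatrix}b(1+c_1)&bc_1\\ ac_2&a(1+c_2)\end{pmatrix},\qquad\operatorname{tr}J=-\chi>0,\qquad\det J=ab\mu>0 .$$
Both eigenvalues of $J$ therefore have positive real part. Initially $Z\ne0$, because $w^*=1/\mu\neq0$.

(i) Each inner iteration multiplies $\mathbb EZ$ by $I+\eta HJ$. Both eigenvalues of this matrix have modulus greater than one, so $\|\mathbb EZ\|\to\infty$. The row vectors $(1,1)$ and $(1,1)J$ are linearly independent, because $a\ne b$. Hence $\mathbb EZ$ is a fixed linear function of two consecutive values of $\mathbb Ew-w^*$, and these values are unbounded.

(ii) By Lyapunov's theorem, there is $Q\succ0$ with $QJ+J^{\top}Q=I$. Let $x^\perp$ be $x$ with its mean on each of the two groups subtracted, and put
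$$W(x)=Z^\top QZ-|x^\perp|^2.$$
Along (3), we have $\dot x_i^\perp=-r_ix_i^\perp$. Therefore
$$\dot W=\|Z\|^2+2\operatorname{av}\big(r_i(x_i^\perp)^2\big)\ge c\|x\|_*^2 .$$
Here $c$, and below $C$ and $c'$, are positive constants depending on the instance. Since $W$ is a quadratic form, Lemma 1 gives, for small $\eta$,
$$\mathbb E_sW(x^{s+1})\ge W(x^s)+\gamma(c-C\xi)\|x^s\|_*^2\ge(1+c'\gamma)W(x^s).$$
Initially $x^\perp=0$, so $W(x^0)>0$, and $\mathbb EW(x^s)$ grows at least geometrically. Since $\mu>0$, the linear map $x\mapsto g$ is invertible. Thus $W(x)\le C|g|^2$, and the claim follows. $\square$

For $\ell=L$ and $\sigma_1<0$, we may take $\theta=1/2$, so two workers suffice. The instances also have the form of the PCA subproblem: $\phi_i(w)=\frac12(L'-h_i^2)w^2-w$, where the data satisfy $h_i^2=L'+\ell$ on fast workers and $h_i=0$ on slow ones.

The PCA experiment in [10] lies outside this regime. It uses a shift of $100$ with data of unit norm, so each of its losses is convex.

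### 5.2 Tightness of the Rate

**Theorem 5.** *Let $\kappa\ge4$. The following hold with $f$ convex, equal speeds and Assumptions 1–3.*

*(i) For every $H$ and every even $T$, there are an instance with $n=TH$ and a deterministic schedule such that, for every $\eta>0$, some start $\alpha^0\neq\alpha^*$ gives*
$$\|\alpha^s-\alpha^*\|_*\ge(1-4/\kappa^2)^s\|\alpha^0-\alpha^*\|_*\quad\text{for all }s.$$

*(ii) For $n\ge2H$ and independent arrivals, there are an instance and a start $\alpha^0\ne\alpha^*$ such that, for every $\eta>0$,*
$$\mathbb E\|\alpha^s-\alpha^*\|_*^2\ge(1-H/n)^{Ts}\|\alpha^0-\alpha^*\|_*^2\quad\text{for all }s.$$

**Proof.** (i) Take $T$ workers with $H$ samples each. Every worker reports once per outer iteration. The first $T/2$ workers have losses $-\frac L2w^2$ and read $w^{s,0}$. The others have losses $\frac L2w^2$ and read $w^{s,T/2}$.

Put $c=L/2$. On arrays that are constant on each group, an outer iteration performs
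$$Z_1\leftarrow(1-\beta)Z_1+\beta c(Z_1+Z_2),\quad\text{then}\quad Z_2\leftarrow(1-\beta)Z_2-\beta c(Z_1+Z_2),$$
where $Z_1,Z_2$ are the group sums as before. This map has characteristic polynomial
$$(z-1+\beta)^2+\beta^2c^2(z-1).$$
The polynomial is positive at $z=1$ and negative at $z=1-\min\{\beta,c^{-2}\}$. It therefore has a root in $(1-4/L^2,1)$. We start at a corresponding eigenvector.

(ii) Take all losses to be zero, so that $\alpha^*=0$, and choose $\alpha^0\neq0$ with mean zero. Each sample is still untouched after $s$ outer iterations with probability $(1-H/n)^{Ts}$. $\square$

The two parts force $\Omega(T\kappa^2\log(1/\varepsilon))$ and $\Omega((n/H)\log(1/\varepsilon))$ server iterations, respectively. These are lower bounds for Algorithm 1. Other methods for sums of non-convex functions have a better dependence on $\kappa$ [3, 16].

## 6 Conclusion

We have determined the speed ratios that Dis-dfSDCA tolerates, for convex and for non-convex sums. Stragglers affect the method in two different ways. Their stale reads can be offset by a smaller step size. Their lower message rate changes the friction of the server iterate, and once that friction is negative, reducing the step size does not help. Our results leave open the case of equality in the thresholds and the case of speeds that drift over time.

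## Appendix

Recall that $\lambda=1$ and $L=\kappa\ge1$. Derivatives of Lipschitz functions are understood almost everywhere.

### Proof of Lemma 1

Write $g=g^s$ and $D=\max_{t\le T}\|w^{s,t}-w^{s,0}\|$. Since $\xi\le1/2$, we have $\beta\le1/2$ and $\gamma L\le1/2$. Put $\beta_j=1-(1-\beta)^j$. Then
$$0\le\beta_j\le\min\{1,\beta j\},\qquad0\le\beta j-\beta_j\le\tfrac12\beta^2j(j-1).$$

After $j$ updates, $\alpha_i$ has changed by $-\beta_j(g_i+\delta_i)$. Here $\delta_i$ is a convex combination of differences $\nabla\phi_i(w^{s,d(t)})-\nabla\phi_i(w^{s,0})$, so $\|\delta_i\|\le LD$. Since $w=\bar\alpha$ and $\operatorname{av}(\beta N_i)=\gamma$, it follows that
$$D\le\operatorname{av}(\beta N_i\|g_i\|)+\gamma LD .$$
Absorbing the last term and applying Cauchy–Schwarz gives $D^2\le4\gamma\operatorname{av}(\beta N_i\|g_i\|^2)$. Now $\mathbb E_s[\beta N_i]=\gamma r_i$, so Assumption 3 yields
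$$\mathbb E_sD^2\lesssim\gamma^2|g|^2,\qquad L^2\,\mathbb E_sD^2\lesssim\gamma\xi|g|^2,\qquad\mathbb E_s\beta_{N_i}^2\le\beta\gamma r_i+\gamma^2r_i^2\lesssim\gamma\xi .$$
The second claim of the lemma follows from $\|\Delta\|_*^2\le2\operatorname{av}(\beta_{N_i}^2\|g_i\|^2)+3L^2D^2$.

For the first claim, write
$$\mathbb E_s\Delta_i-\gamma F_i(\alpha^s)=\mathbb E_s[\beta N_i-\beta_{N_i}]\,g_i-\mathbb E_s[\beta_{N_i}\delta_i].$$
The coefficient of $g_i$ lies in $[0,\gamma^2r_i^2/2]$. By (2), the first array on the right has $\|\cdot\|_*$-norm $\lesssim L\gamma^2|g|\le\gamma\xi|g|$.

Each entry of the second array has norm at most $(\mathbb E_s\beta_{N_i}^2)^{1/2}(L^2\mathbb E_sD^2)^{1/2}\lesssim\gamma\xi|g|$. Its mean, multiplied by $L$, has norm at most $\gamma L^2\,\mathbb E_sD\lesssim\gamma\xi|g|$. $\square$

### Proof of Lemma 2

By conditioning, it suffices to treat $s=0$. Fix $S$ and put $\Sigma=\gamma\sum_{j<S}\mathbb E|g^j|^2$, which is finite. By Lemma 1,
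$$\alpha^{j+1}=\alpha^j+\gamma F(\alpha^j)+B_j+M_j,$$
where $\|B_j\|_*\lesssim\gamma\xi|g^j|$, $\mathbb E_jM_j=0$ and $\mathbb E_j\|M_j\|_*^2\lesssim\gamma\xi|g^j|^2$.

Define $z_0=0$ and $z_{j+1}=(1-\gamma)z_j+M_j$. Then
$$\mathbb E\|z_{j+1}\|_*^2\le(1-\gamma)\mathbb E\|z_j\|_*^2+\mathbb E\|M_j\|_*^2.$$
Summing gives $\gamma\sum_{j<S}\mathbb E\|z_j\|_*^2\lesssim\xi\Sigma$.

Let $\hat\alpha$ be the piecewise linear path on $[0,\gamma S]$ with $\hat\alpha(\gamma j)=\alpha^j-z_j$. On the $j$-th interval, its derivative is $F(\alpha^j)+B_j/\gamma+z_j$. Since $\gamma\|F(\alpha^j)\|_*\lesssim\gamma L|g^j|\le\xi|g^j|$, on that interval we have
$$\|\hat\alpha(t)-\alpha^j\|_*\lesssim\|z_j\|_*+\xi|g^j| .$$
By (2), the defect $e$ of $\hat\alpha$ then satisfies
$$|e(t)|+|g(\hat\alpha(t))-g^j|\lesssim\|z_j\|_*+\xi|g^j| .$$
The expected integral over $[0,\gamma S]$ of the square of the right side is $\lesssim\xi\Sigma$. We apply the hypothesis to each realization of $\hat\alpha$ and obtain
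$$\Sigma\le2\,\mathbb E\big([g(\hat\alpha)]^2\big)+\operatorname{poly}(\rho)\,\xi\Sigma\le2\Phi(\alpha^0)+\operatorname{poly}(\rho)\,\Lambda\xi\,\Sigma .$$
For $C$ large enough, the last term is at most $\Sigma/2$. Hence $\Sigma\le4\Phi(\alpha^0)$, and we let $S\to\infty$. $\square$

### Proof of Lemma 3

Write $G=G_r$.

*Step 1: $2G-I$ is a contraction.* If $U=Gu$, then $\dot U=r(u-U)$ and $U(0)=0$. Hence
$$\|u\|^2-\|2U-u\|^2=4\langle U,u-U\rangle=\frac2r\frac d{dt}\|U\|^2 .$$
Integration gives $[(2G-I)u]\le[u]$. Consequently $[Gu]\le[u]$ and $0\le(Gu,u)\le[u]^2$.

*Step 2: if $\psi$ is convex with Lipschitz gradient and $z=\frac d{dt}\nabla\psi(w)$, then $(Gz,v)\ge0$.* This is an inequality of Zames–Falb type [17], and we include a proof. Let $\psi_t$ be the tangent plane of $\psi$ at $w(t)$. Define the affine function
$$\underline\psi_t=e^{-rt}\psi_0+r\int_0^te^{-r(t-t')}\psi_{t'}\,dt' .$$
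It is an average of tangent planes, so $E(t)=\psi(w(t))-\underline\psi_t(w(t))\ge0$, with $E(0)=0$.

The vector $h=\nabla\psi(w)-\nabla\underline\psi_t$ satisfies $\dot h=z-rh$ and $h(0)=0$. Thus $h=Gz/r$. Differentiating $E$ gives $\dot E=\langle h,v\rangle-rE$. Therefore
$$(Gz,v)=rE(t_1)+r^2\int_0^{t_1}E\,dt\ge0 .$$

*Step 3: proof of (i).* Take $\psi=(f_k+\frac\ell2\|\cdot\|^2)/(L+\ell)$, which is convex and $1$-smooth. Then $y=(L+\ell)(z-pv)$ and $m=(L+\ell)p(1-p)$. Thus (i) is equivalent to
$$\mathcal J(X,p):=(Xz,v)-p\,(z,v)+p\,(v-Xv,v)\ge0 .$$
Cocoercivity of $\nabla\psi$ gives $\langle z,v\rangle\ge\|z\|^2$. It follows that $[2z-v]\le[v]$ and $0\le(z,v)\le[v]^2$.

Since $\mathcal J$ is affine in $X$, it suffices to check $X=0$, $I$ and $G$. First,
$$\mathcal J(0,p)=p\,(v-z,v)\ge0,\qquad\mathcal J(I,p)=(1-p)(z,v)\ge0 .$$
For fixed $z$ and $v$, the expression $\mathcal J(G,p)$ is affine in $p$. We have $0\le p\le1/2$ because $\ell\le L$. At the two endpoints, Steps 2 and 1 give
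$$\mathcal J(G,0)=(Gz,v)\ge0,\qquad\mathcal J(G,\tfrac12)=\tfrac14\big((2G-I)(2z-v),\,v\big)+\tfrac14[v]^2\ge0 .$$

*Step 4: proof of (ii).* Apply Step 2 to the convex functions $f_k+\frac\ell2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f_k$. This gives $-\ell(Gv,v)\le(Gy,v)\le L(Gv,v)$. Now use Step 1. $\square$

### Proof of Lemma 4

Put $y_i=\frac d{dt}\nabla\phi_i(w)$, so that $\|y_i\|\le L\|v\|$. Along the path, $\dot g_i=y_i-r_ig_i+e_i$. Solving this equation gives
$$g_i=r_i^{-1}G_{r_i}y_i+\zeta_i,\qquad\zeta_i=\exp(-r_it)\,g_i(0)+r_i^{-1}G_{r_i}e_i .\tag{7}$$
Since each $G_r$ is a contraction,
$$[\zeta]\lesssim|g(0)|+[e],\qquad[g]\lesssim L[v]+|g(0)|+[e].\tag{8}$$
Neither (7) nor (8) uses convexity.

*The second-order equation.* Let $u=-\operatorname{av}(r_ig_i)$, so that $v=u+\bar e$. Then
$$\dot u=-\operatorname{av}(r_iy_i)+\operatorname{av}(r_i^2g_i)-\operatorname{av}(r_ie_i).\tag{9}$$
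Substituting (4), $\bar g=\nabla P(w)$ and (7), we obtain
$$\dot u+(a+b)v+\operatorname{av}(\mathcal R_iy_i)+ab\,\nabla P(w)=\omega,\tag{10}$$
where
$$\mathcal R_i=r_iI+\frac{q_i}{r_i}G_{r_i},\qquad\omega=\operatorname{av}\big((a+b-r_i)e_i-q_i\zeta_i\big).$$

*The friction.* The operator $\mathcal R_i-aI$ is a nonnegative combination of $I$ and $G_{r_i}$. Its two coefficients sum to
$$(r_i-a)+\frac{q_i}{r_i}=b-\frac{ab}{r_i}\le b-a .$$
Hence $\mathcal R_i=aI+(b-a)X_i$ for some $X_i$ in the convex hull of $\{0,I,G_{r_i}\}$. If $a=b$, we take $X_i=0$.

The samples on worker $k$ share the same $X_i$, and their $y_i$ average to $\frac d{dt}\nabla f_k(w)$. Applying Lemma 3(i) to each worker gives
$$\big(\operatorname{av}(\mathcal R_iy_i),v\big)\ge\big(a+p(b-a)\big)(\bar y,v)-(b-a)m[v]^2 .$$
Convexity of $f$ gives $(\bar y,v)\ge0$. Since $1/m=1/\ell+1/L$, we also have
$$a+b-(b-a)m=(a+b)\sigma_1\ge\sigma_1 .$$

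*The energy estimate.* Pair (10) with $v=u+\bar e$. We have $(\dot u,u)\ge-\frac12\|u(0)\|^2$ and $(\nabla P(w),v)\ge P(w^*)-P(w(0))$. Therefore
$$\sigma_1[v]^2\le\tfrac12\|u(0)\|^2+ab\big(P(w(0))-P(w^*)\big)+[\omega][v]+[\dot u][e].$$
We bound the four terms on the right. Note that $|r_i-1|\le b-a$ and
$$u=-\nabla P(w)-\operatorname{av}\big((r_i-1)g_i\big).\tag{11}$$

- By (11), $\|u(0)\|\le\Gamma$.
- By strong convexity, $P(w(0))-P(w^*)\le\Gamma^2/2$.
- By (8) and $q_i\le(b-a)^2$, we have $[\omega]\lesssim\Gamma$.
- By (8) and (9), $[\dot u]\lesssim L([v]+\Gamma)$. Also $[e]\le\Gamma/L$.

Thus $\sigma_1[v]^2\lesssim\Gamma^2+\Gamma[v]$, which implies $[v]\lesssim\Gamma/\sigma_1$. The bound on $[g]$ follows from (8). Finally, (11) gives $[\nabla P(w)]\le[v]+[e]+(b-a)[g]$, which proves the second bound. $\square$

### Proof of Lemma 5

By (5), we have $b\le\rho\le3$, $a+b\le4$ and $(b-a)L\le8$. Put $x=\alpha-\alpha'$ and $h=g(\alpha)-g(\alpha')$. Then
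$$\begin{aligned}\langle F(\alpha)-F(\alpha'),x\rangle_*&=-\operatorname{av}\big(r_i\langle h_i,x_i\rangle\big)-L^2\big\langle\operatorname{av}((r_i-1)h_i),\bar x\big\rangle-L^2\langle\bar h,\bar x\rangle\\&\le11\,|h|\,\|x\|_*-L^2\langle\nabla P(w)-\nabla P(w'),w-w'\rangle .\end{aligned}\tag{12}$$
By (2) and convexity, this proves (6).

Now let $\alpha(t)$ solve (3). Put $x(t)=\alpha(t)-\alpha^*$ and $R=\|x(0)\|_*$. By (6), $\|x(t)\|_*\le e^{16t}R$.

We first find an early time at which the gradient is small. Integrating (12) with $\alpha'=\alpha^*$ gives
$$L^2\int_0^1\big(P(w)-P(w^*)\big)\,dt\lesssim R^2 .$$
Hence $P(w(t'))-P(w^*)\lesssim R^2/L^2$ for some $t'\le1$.

By (11), on $[0,2]$ we have $\|\dot w+\nabla P(w)\|\le8|g|/L\lesssim R/L$. On this interval, therefore,
$$\frac d{dt}P(w)\le-\tfrac12\|\nabla P(w)\|^2+O(R^2/L^2).$$
Integrating over $[t',t'+1]$ produces a time $t''\le2$ with $\|\nabla P(w(t''))\|\lesssim R/L$.

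Apply Lemma 4 with $\ell=L$ to the path that starts at $t''$. Here $\sigma_1\ge\sigma$, $e=0$ and $\Gamma\lesssim R/L$. On intervals of any length we get
$$[g]+L[\nabla P(w)]\lesssim R/\sigma.$$
Smoothness and strong convexity give
$$\|x\|_*\le|g|+2L\|w-w^*\|\le|g|+2L\|\nabla P(w)\|.$$
It follows that $\int_0^\infty\|x\|_*^2\,dt\le AR^2$ with $A=O(\sigma^{-2})$.

This estimate holds from every starting time. Thus $U(t)=\int_t^\infty\|x\|_*^2$ satisfies $U\le-A\dot U$, and so $U(t)\le Ae^{-t/A}R^2$. By (6) once more,
$$\|x(t+1)\|_*^2\le e^{32}\int_t^{t+1}\|x\|_*^2\le e^{32}Ae^{-t/A}R^2 .$$
This yields a suitable $t_*$ that depends only on $\sigma$. $\square$

### Proof of Lemma 6

Let
$$\nu=\frac{(L+\ell)ab}{Lb+\ell a}\in[a,b].$$
This choice gives
$$\ell\Big(1-\frac\nu b\Big)=L\Big(\frac\nu a-1\Big)=\frac{L\ell(b-a)}{Lb+\ell a}=1-\sigma_2 .$$
From $v=-\operatorname{av}(r_ig_i)+\bar e$ and (7), we obtain
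$$v+\nu\nabla P(w)+\operatorname{av}\Big(\big(1-\tfrac\nu{r_i}\big)G_{r_i}y_i\Big)=\bar e-\operatorname{av}\big((r_i-\nu)\zeta_i\big).$$

Pair this equation with $v$. The third term becomes a weighted average over the workers, and we bound each worker's part by Lemma 3(ii). A worker of speed at least $\nu$ contributes at least $-\ell(1-\nu/b)[v]^2$. A slower worker contributes at least $-L(\nu/a-1)[v]^2$. Both bounds equal $-(1-\sigma_2)[v]^2$. Together with (8), this gives
$$\sigma_2[v]^2\lesssim P(w(0))-P_{\inf}+\big(|g(0)|+[e]\big)[v].$$
Hence
$$[v]^2\lesssim\sigma_2^{-2}\big(P(w(0))-P_{\inf}+|g(0)|^2+[e]^2\big),$$
and the lemma follows from (8). $\square$
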